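\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{The Dimension of the Discontinuity Set of Noise Tolerant\\
Stabilizers for Nonholonomic Systems on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to within one dimension, how small the discontinuity set of a
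globally stabilizing feedback can be for a smooth bracket generating driftless
system. The system has $m$ everywhere independent inputs, where $2\le m<n$, and
evolves on a closed connected $n$-manifold or on $\R^n$. Stabilization is to a
point, in the sample and hold sense, and must tolerate small observation noise.
Let $\nu$ be the first degree in which the state space has a nontrivial homotopy
group. The least Hausdorff dimension of the discontinuity set is exactly $n-\nu$
if $\nu<m$, and lies between $n-m$ and $n-m+1$ otherwise. In particular, for
$m\ge3$, switching hypersurfaces can be avoided if and only if the state space is
simply connected. The feedback is built from a Lyapunov function that is
strictly concave in many control directions wherever its derivatives along the
inputs vanish.
\end{abstract}

\section{Introduction}\label{sec1}

We study the global stabilization of driftless systems
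\begin{equation}\label{sys}
\dot x=G(x)u=g_1(x)u_1+\ldots+g_m(x)u_m,\qquad x\in\X,\quad u\in\R^m,
\end{equation}
on a connected $n$-dimensional manifold $\X$. The vector fields $g_l$ are smooth.
They are called \emph{bracket generating} if, together with their iterated Lie
brackets, they span every tangent space. In that case \eqref{sys} is
controllable.

There are two classical reasons why a controllable system \eqref{sys} may have no
continuous stabilizer $u=k(x)$. The first is local: Brockett's condition
\cite{B83} fails when the $g_l$ are independent and $m<n$. The second is global:
a continuous global stabilizer to a point would contract $\X$. See
\cite{JM23,S99} for surveys. Clarke, Ledyaev, Sontag, and Subbotin \cite{CLSS97}
overcame the first obstruction by using discontinuous feedback and sample and
hold solutions. Such feedback can be made tolerant of observation noise that is
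small relative to the sampling period \cite{CLRS00,MRS04,S99}. Malisoff,
Krichman, and Sontag \cite{MKS} carried these results over to manifolds, where
both obstructions are present.

This leaves the question of \emph{how much} discontinuity the two obstructions
force. The general constructions that control the size of the singular set allow
it to have dimension $n-1$. This is so for patchy feedback \cite{AB99}, for
feedback obtained from semiconcave control-Lyapunov functions \cite{R02}, and for
the repulsive feedback of Rifford and Tr\'elat \cite{RT09}. We know of no earlier
general construction that goes below $n-1$. In the other direction, Baryshnikov
\cite{Ba23} bounds the topological complexity of the discontinuity locus in terms
of the state space and the attractor. Brockett's obstruction is known to persist
for Filippov solutions \cite{Ry94}, and a version of it holds for feedback that
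is discontinuous only on the target \cite{JSJ26}.

We show that each obstruction has a definite cost in dimension, and that there is
almost no other cost. Suppose that the $g_l$ are bracket generating and
everywhere independent, that $2\le m<n$, and that $\X$ is closed or is $\R^n$. Put
\[
\nu=\min\{j\ge1:\pi_j(\X)\ne0\},\qquad \nu=\infty\ \text{ for }\X=\R^n.
\]
Let $d_*$ be the infimum of the Hausdorff dimensions of the discontinuity sets of
all noise tolerant stabilizers to a given point. We prove that
\begin{equation}\label{formula}
n-\min\{\nu,m\}\ \le\ d_*\ \le\ n-\min\{\nu,m-1\}.
\end{equation}
Thus $d_*=n-\nu$ whenever $\nu<m$, however long the brackets needed to span the
tangent spaces. When $\nu\ge m$ the two bounds differ by one. We close this gap
for a class of examples, but not in general.

The main work is in the upper bound. If $V$ is a smooth function, the inputs
cannot decrease $V$ to first order at points where $g_1V=\ldots=g_mV=0$. Such
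points cannot be removed. If, however, $V$ is strictly concave there in $r$
control directions, then one can leave them using a feedback that is singular
only in codimension $r$, like $y/|y|$ on $\R^r$. We prove that any function
without critical points acquires $m-1$ such directions after a $C^1$ small
perturbation. The directions are added one at a time. The ones already present
define a ridge of $V$. We show that the system induced on a generic ridge is
again bracket generating, and we obtain the next direction from a short horizon
optimization along the ridge.

Section \ref{sec2} contains the definitions and the main theorem, and Section
\ref{sec3} proves the lower bounds. Section \ref{sec4} treats the systems induced
on submanifolds, and Section \ref{sec5} proves the perturbation theorem. We build
the feedback in Section \ref{sec6} and give examples in Section \ref{sec7}.
Section \ref{sec8} discusses actuator errors, drift, and dependent inputs.

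\section{Noise Tolerant Stabilization on Manifolds}\label{sec2}

Throughout, smooth means $C^\infty$, and $\X$ is a connected, second countable,
smooth $n$-manifold without boundary. We fix a Riemannian metric and write
$\Hm^s$ for the $s$-dimensional Hausdorff measure. The target $\A$ is a nonempty
compact proper subset of $\X$. The definitions apply to any system
\begin{equation}\label{gen}
\dot x=f(x,u),\qquad x\in\X,\quad u\in\mathbf U,
\end{equation}
where $\mathbf U$ is a locally compact metric space and $f$ is continuous, and
locally Lipschitz in $x$ uniformly for $u$ in compact sets.

A \emph{feedback} is a locally bounded map $k:\X\to\mathbf U$. We write $D(k)$
for the set of points at which $k$ is not continuous. A \emph{partition} $\pi$ is
a sequence $0=t_0<t_1<\ldots$ tending to infinity. The supremum and infimum of
$t_{i+1}-t_i$ are denoted by $\overline{\mathbf d}(\pi)$ and
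$\underline{\mathbf d}(\pi)$. A \emph{$\pi$-solution with noise level $e\ge0$} is
a continuous curve obtained by successively solving
\[
\dot x(t)=f(x(t),k(\eta_i)),\qquad t_i\le t\le t_{i+1},
\]
where the observations $\eta_i$ are any points with $\dist(\eta_i,x(t_i))\le e$.

\begin{definition}\label{stab}
A feedback $k$ is a \emph{noise tolerant stabilizer} to $\A$ provided one can
assign a compact set $\mathcal M(\mathcal R_2)$ to each precompact open
neighborhood $\mathcal R_2$ of $\A$ so that the following hold.
\begin{enumerate}
\item For each open neighborhood $\mathcal R_1\subseteq\mathcal R_2$ of $\A$
there are $\delta,\kappa,T>0$ with this property. If
$\overline{\mathbf d}(\pi)<\delta$, then every $\pi$-solution that starts in
$\mathcal R_2$ and has noise level $\kappa\,\underline{\mathbf d}(\pi)$ is
defined for all $t\ge0$, stays in $\mathcal M(\mathcal R_2)$, and lies in
$\mathcal R_1$ for $t\ge T$.
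\item Each neighborhood of $\A$ contains $\mathcal M(\mathcal R_2)$ for all
sufficiently small $\mathcal R_2$.
\end{enumerate}
\end{definition}

This is sample and hold stabilization with the noise model of \cite{MKS,MRS04}.
Our main result is the following.

\begin{theorem}\label{main}
Let $\X$ be a closed connected $n$-manifold or $\R^n$, and let $p\in\X$. Let
$g_1,\ldots,g_m$ be smooth, everywhere linearly independent, and bracket
generating, with $2\le m<n$.
\begin{itemize}
\item[(a)] Every noise tolerant stabilizer $k$ of \eqref{sys} to $\{p\}$ satisfies
$\Hm^{\,n-\min\{\nu,m\}}(D(k))>0$.
\item[(b)] There is a noise tolerant stabilizer of \eqref{sys} to $\{p\}$ that is
smooth outside a closed set of Hausdorff dimension at most $n-\min\{\nu,m-1\}$.
\end{itemize}
\end{theorem}

For $m\ge3$, it follows that a noise tolerant stabilizer with
$\Hm^{n-1}(D(k))=0$ exists if and only if $\X$ is simply connected.

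\section{Lower Bounds}\label{sec3}

This section proves the following quantitative forms of the two obstructions.
They imply Theorem \ref{main}(a). No regularity of $k$ or of $D(k)$ is assumed.

\begin{theorem}\label{lower}
Let $k$ be a noise tolerant stabilizer of \eqref{gen} to $\{p\}$.
\begin{itemize}
\item[(a)] If $1\le j\le n$ and $\pi_j(\X)\ne0$, then $\Hm^{n-j}(D(k))>0$.
\item[(b)] If the system has the form \eqref{sys}, with $1\le m<n$ and
$\rank G(p)=m$, then $\Hm^{n-m}(D(k)\cap U)>0$ for every neighborhood $U$ of $p$.
\end{itemize}
\end{theorem}

Both parts use the noise to keep a whole family of observations away from $D(k)$.

\begin{lemma}\label{avoid}
Let $S\subseteq\X$ satisfy $\Hm^{n-j}(S)=0$, and let $Q$ be a finite simplicial
complex of dimension at most $j$. Every continuous map $Q\to\X$ is a uniform
limit of continuous maps $Q\to\X\setminus S$.
\end{lemma}

\begin{proof}
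Embed $\X$ in some $\R^N$, and let $\Pi$ be the retraction of a tubular
neighborhood onto $\X$. Approximate the given map by a piecewise linear map
$\gamma:Q\to\R^N$. Recall that $\Hm^s(Z)=0$ implies $\Hm^{s+l}(Z\times\R^l)=0$.
Hence $\Hm^{N-j}(\Pi^{-1}S)=0$, and so the Lipschitz image
$\{y-\gamma(q):y\in\Pi^{-1}S,\ q\in Q\}$ of $\Pi^{-1}S\times Q$ is Lebesgue null.
For small $v$ outside this image, $q\mapsto\Pi(\gamma(q)+v)$ avoids $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(a)]
Suppose that $\Hm^{n-j}(D(k))=0$, and let $x_0:S^j\to\X$ be continuous. Apply
Definition \ref{stab} with $\mathcal R_1$ a coordinate ball and
$\mathcal R_2\supseteq x_0(S^j)$. Use the partition $t_i=i\tau$ with
$\tau<\delta$. Given a continuous map $x_i:S^j\to\X$, Lemma \ref{avoid} provides
a continuous $\eta_i:S^j\to\X\setminus D(k)$ within $\kappa\tau$ of $x_i$. Then
$k\circ\eta_i$ is continuous. Holding this control for time $\tau$ gives a
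homotopy from $x_i$ to a continuous map $x_{i+1}$. When $i\tau\ge T$, the image
of $x_i$ lies in $\mathcal R_1$. Thus every $x_0$ is null homotopic, and
$\pi_j(\X)=0$.
\end{proof}

For part (b), Lemma \ref{avoid} only gives continuous observations on an
$m$-dimensional skeleton. This suffices for a Lefschetz argument, because open
subsets of $\R^m$ have no homology in degrees $m$ and higher. The method is that
of fixed point theory for multivalued maps, which goes back to \cite{EM46}.

\begin{proof}[Proof of Theorem \ref{lower}(b)]
Suppose that $\Hm^{n-m}(D(k)\cap U)=0$. Take coordinates centered at $p$ in which
$G(0)u=(u,0)$, and let $B(\rho)$ denote the open coordinate ball of radius $\rho$
about $0$. Choose $\rho_0$ so that $B(3\rho_0)$ has compact closure in the chart
and in $U$, and so that $|G(x)u-(u,0)|\le|u|/4$ on it. Choose $\rho<\rho_0/2$
with $\mathcal M(B(2\rho))\subseteq B(\rho_0)$. Take $\delta,\kappa,T$ for
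$\mathcal R_1=B(\rho/2)$ and $\mathcal R_2=B(2\rho)$.

Let $F(x,u)$ be the state reached from $x$ by holding $u$ for time $\tau$. Fix
$\tau<\delta$ so small that this arc stays in $B(3\rho_0)$ whenever
$x\in B(2\rho_0)$ and $|u|\le1+\sup_{B(3\rho_0)}|k|$. On this domain $F$ is
Lipschitz, and $v=F(x,u)-x$ is within $\tau|u|/4$ of $\tau(u,0)$. Since $m<n$,
the last coordinate of $v$ satisfies
\begin{equation}\label{cone}
|v_n|\le|v|/3.
\end{equation}
Fix an integer $N\ge T/\tau$.

\emph{Step 1: Approximate trajectories.}
Call $x_0,x_1,\ldots$ an \emph{$\ve$-orbit} if there are points $\eta_i$ with
$|\eta_i-x_i|<\ve$ and $|x_{i+1}-F(x_i,k(\eta_i))|<\ve$. Let $x_0\in B(2\rho)$,
and let $y_i$ be the exact states produced from $x_0$ by the same controls
$k(\eta_i)$. By induction, $|x_i-y_i|\le C\ve$ for $i\le2N$. For small $\ve$, the
$\eta_i$ are then admissible observations of the $y_i$, so the $y_i$ lie on a
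$\pi$-solution. Hence $x_i\in B(2\rho_0)$ for $i\le2N$, and $x_i\in B(\rho)$ for
$N\le i\le2N$. Restarting at $x_N,x_{2N},\ldots$ shows that $x_i\in B(\rho)$ for
all $i\ge N$. Fix such an $\ve<\rho$.

Let $O$ be the set of all points of $\ve$-orbits that start in $B(2\rho)$. Put
\[
Y=B(\rho)\cup\{F(x,k(\eta)):x\in O,\ |\eta-x|<\ve\},
\]
and let $Y_s$ be the open $s$-neighborhood of $Y$. Then $Y_\ve\subseteq O$, and
every $\ve$-orbit that starts in $O$ is in $B(\rho)$ after $N$ steps.

\emph{Step 2: A chain map.}
Take a cubical grid whose cubes have diameter $\sigma$, much smaller than $\ve$.
The constants $C$ below do not depend on $\sigma$. Let $Q\subseteq O$ be the
union of the closed cubes that meet $Y_{3\ve/4}$, triangulated so that the cubes
and their faces are subcomplexes. We use rational chains. For a simplex $\Delta$
of $Q$, let $U_\Delta\subseteq\R^m$ be the open $\sigma$-neighborhood of
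$\{k(\eta):\dist(\eta,\Delta)<\sigma\}$.

By Lemma \ref{avoid}, there is a continuous map $\eta$ on the $m$-skeleton of $Q$
that avoids $D(k)$ and satisfies $|\eta(x)-x|<\sigma$. The continuous map
$x\mapsto(x,k(\eta(x)))$ defines, in degrees at most $m$, a chain map $\Gamma$
from the simplicial chains of $Q$ to the singular chains of $Q\times\R^m$. The
chain $\Gamma\Delta$ is supported in $\Delta\times U_\Delta$. These sets increase
with $\Delta$ and have no homology in degrees $\ge m$. Therefore $\Gamma$ extends
inductively to all degrees, with the same support property.

Let $\xi=(0,\ldots,0,\ve/2)$. Pushing $\Gamma$ forward by
$(x,u)\mapsto F(x,u)+\xi$ gives singular chains in $Y_{5\ve/8}$. We return to
simplicial chains in two standard steps. First apply a chain map that does not
enlarge supports and produces singular simplices of diameter less than $\sigma$
(see the proof of \cite[Proposition 2.21]{H02}). Then apply the acyclic carrier
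theorem, carrying each such simplex by the smallest grid box that contains it.
The result is an augmentation preserving chain map $\Psi:C_*(Q)\to C_*(Q)$. If a
simplex with barycenter $x'$ occurs in the image of a simplex with barycenter
$x$, then
\begin{equation}\label{step}
|x'-F(x,k(\eta))-\xi|\le C\sigma\quad\text{for some $\eta$ with }|\eta-x|<2\sigma.
\end{equation}

\emph{Step 3: The trace.}
For small $\sigma$, \eqref{step} is a step of an $\ve$-orbit. So $\Psi^N$ takes
values in chains supported in the ball $B(\rho+\sigma)\subseteq Q$. Hence $\Psi$
is nilpotent on reduced homology, and its Lefschetz number is $1$. By the Hopf
trace formula, some simplex occurs in its own image. Then \eqref{step} with
$x'=x$ gives a displacement $v$ with $|v+\xi|\le C\sigma$. This contradicts
\eqref{cone} when $\sigma$ is small.
\end{proof}

\section{Systems Induced on Submanifolds}\label{sec4}

From now on we consider \eqref{sys}. In this section the $g_l$ are bracket
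generating, but they need not be independent. For a submanifold $R$, let
$\mathcal D_R$ be the set of vector fields on $R$ that have the form $G(x)u(x)$,
with $u$ smooth, and are tangent to $R$. We call $R$ \emph{generating at $x$} if
$\mathcal D_R$ is bracket generating on $R$ at $x$.

\begin{lemma}\label{jet}
Let $R$ have codimension $i$, and let $x\in R$ satisfy
$T_xR+\im G(x)=T_x\X$ and $\rank G(x)\ge i+2$. For every $N\ge1$ there is a germ
of a submanifold that is tangent to $R$ to order $N$ at $x$ and is generating at
$x$.
\end{lemma}

\begin{proof}
Put $d=\rank G(x)$ and $q=d-i\ge2$. After a constant linear change of inputs,
$g_1(x),\ldots,g_d(x)$ are independent, the first $q$ of them are tangent to $R$,
and $g_l(x)=0$ for $l>d$.

\emph{Step 1: Reduction to polynomial fields.}
We use the nilpotent approximation at $x$; see \cite[Chapter 2]{J14}. There are
coordinates $(y,z)\in\R^d\times\R^{n-d}$ centered at $x$, with
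$g_l(x)=\partial/\partial y_l$ for $l\le d$, and dilations $\delta_\ve$ of weight
$1$ in $y$ and weights at least $2$ in $z$, with the following property. As
$\ve\to0$, the fields $\ve\,\delta_\ve^*g_l$ converge locally with all
derivatives to polynomial fields $\hat g_l$. These are homogeneous of degree
$-1$, are bracket generating at $0$, and generate a finite dimensional Lie
algebra $\mathfrak n$. Call a field \emph{vertical} if it has no $y$ component.
By homogeneity, $\hat g_l-\partial/\partial y_l$ is vertical for $l\le d$, and
$\hat g_l$ is vertical for $l>d$. The system defined by the $\hat g_l$ is
triangular, so its solutions exist for all time.

Write $y=(y',y'')\in\R^q\times\R^i$. Near $x$, the manifold $R$ is a graph
$y''=\gamma(y',z)$ with $\gamma(0)=0$ and $\partial_{y'}\gamma(0)=0$. For a smooth
germ $v(y')=O(|y'|^{N+1})$, the graph
\[
R_\ve=\{y''=\gamma(y',z)+\ve v(y'/\ve)\}
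\]
is tangent to $R$ to order $N$. The manifolds $\delta_\ve^{-1}R_\ve$ converge near
$0$, with all derivatives, to $\hat R=\{y''=v(y')\}$. The module
$\mathcal D_{R_\ve}$ is generated by the fields $g_l-\sum_{t=q+1}^dc_{lt}g_t$,
whose coefficients are determined by tangency. After rescaling, these converge to
the corresponding fields for $\hat R$ and the $\hat g_l$. Bracket generation at a
point is an open condition. So it suffices to find $v$ such that $\hat R$ is
generating at $0$ for the $\hat g_l$.

For $u\in\R^d$, put $\hat g(u)=\sum_{l\le d}u_l\hat g_l$. Given a smooth map
$F:\R^q\to\R^d$, define vector fields in the variables
$(s,z)\in\R^q\times\R^{n-d}$ by
\[
Z_a=\frac{\partial}{\partial s_a}+\bigl(\text{$z$ component of }
\hat g(\partial_aF(s))\text{ at }(F(s),z)\bigr)\quad(a\le q),\qquad
Z_l=\hat g_l(F(s),z)\quad(l>d).
\]
If $F(s)=(s,0)+O(|s|^{N+1})$, then $(s,z)\mapsto(F(s),z)$ parametrizes a germ
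$\hat R$ as above and sends these fields into $\mathcal D_{\hat R}$. We seek such
an $F$ for which they are bracket generating at $0$. A direct computation gives
\begin{equation}\label{curv}
[Z_1,Z_2](s,z)=[\hat g(u),\hat g(w)](F(s),z),\qquad
u=\partial_1F(s),\quad w=\partial_2F(s).
\end{equation}

\emph{Step 2: Choice of $F$.}
For a piecewise smooth path $\xi:[0,1]\to\R^d$ starting at $0$, let $\Phi_\xi$ be
the time one flow of $\hat g(\dot\xi(t))$. It is unchanged if $\xi$ is
reparametrized, or if one inserts a piece that is immediately retraced. Let
$\mathcal V\subseteq\mathfrak n$ be the span of all fields $\Phi_\xi^*Y$, where
$Y$ is either $[\hat g_a,\hat g_b]$ with $a,b\le d$ or $\hat g_l$ with $l>d$.
These fields are vertical. The space $\mathcal V$ is invariant under every
$\Phi_\xi^*$, and hence under bracketing with $\hat g_1,\ldots,\hat g_d$. Thus
$\mathfrak n=\operatorname{span}\{\hat g_1,\ldots,\hat g_d\}+
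\operatorname{Lie}(\mathcal V)$, so $\operatorname{Lie}(\mathcal V)$ spans the
vertical space at $0$.

Choose a basis $\Phi_{\xi_j}^*Y_j$ of $\mathcal V$. Since $q\ge2$, we can choose
distinct unit vectors $s^j\in\R^q$, one for each basis element. There is a smooth
$F$, equal to $(s,0)$ near $0$, such that
\begin{itemize}
\item the path $t\mapsto F(ts^j)$, $0\le t\le1$, is $\xi_j$ up to
reparametrization and retraced pieces;
\item if $Y_j=[\hat g_a,\hat g_b]$, then $\partial_1F(s^j)$ and
$\partial_2F(s^j)$ are the $a$th and $b$th coordinate vectors.
\end{itemize}
Indeed, prescribe $F$ as an affine map near $0$ and near each $s^j$, then along
the disjoint remaining parts of the segments, and extend. The retraced pieces
absorb the motion prescribed near the ends of each segment.

Now replace $F$ by a polynomial map $(s,0)+|s|^{2N}F_1(s)$ that is $C^1$ close to
it on the closed unit ball. Replace $\xi_j$ by the new path $F(ts^j)$, and replace
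each $Y_j$ of bracket type by $[\hat g(\partial_1F(s^j)),\hat g(\partial_2F(s^j))]$.
The perturbed fields $\Phi_{\xi_j}^*Y_j$ lie in $\mathcal V$, so they still form a
basis. By \eqref{curv}, their restrictions to the fiber over $0$ agree with the
pullbacks of $[Z_1,Z_2]$ or $Z_l$ under the time one flows of
$\sum_{a\le q}s^j_aZ_a$.

Let $\mathcal O$ be the orbit of the fields $Z_a,Z_l$ through $0$. It is transverse
to the fiber $\{s=0\}$. We have just shown that $\mathcal V$ is tangent to
$\mathcal O\cap\{s=0\}$, and then so is $\operatorname{Lie}(\mathcal V)$. Hence
$\mathcal O$ is open. By Nagano's theorem \cite{N66}, the tangent space to an orbit
of analytic fields is spanned by their Lie algebra. Therefore the $Z_a,Z_l$ are
bracket generating at $0$.
\end{proof}

The submanifolds that we need are defined by derivatives of a function. For
smooth $V$, put
\[
a_V=(g_1V,\ldots,g_mV),\qquad M_V=(g_jg_lV)_{j,l},\qquad
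H_V=\tfrac12(M_V+M_V^{\top}).
\]
Let $P(x)$ be a smooth family of orthogonal projections of $\R^m$ of rank $i$,
with ranges $E(x)$. We call $V$ \emph{$P$-regular at $x$} if the linear map
\[
E(x)\to E(x),\qquad e\mapsto P(x)\,d(Pa_V)_x\,G(x)e
\]
is invertible. Where this holds, $R_V=\{Pa_V=0\}$ is a submanifold of codimension
$i$, and $G(x)E(x)$ is complementary to $T_xR_V$. There are also unique smooth
sections $e_l$ of $E$ such that the fields
\begin{equation}\label{Y}
Y_l=g_l-Ge_l,\qquad l=1,\ldots,m,
\end{equation}
satisfy $P\,Y_l(Pa_V)=0$. These fields are tangent to $R_V$ and generate the
module $\mathcal D_{R_V}$.

\begin{lemma}\label{generic}
Let $P$ be defined on an open set $O$ on which $\rank G\ge i+2$. For $V$ in a
dense subset of $C^\infty(O)$, the set $R_V$ is generating at each of its points
where $V$ is $P$-regular.
\end{lemma}

\begin{proof}
We use Tougeron's method of infinite codimension \cite{T72}. Let $\Sigma$ be the
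submanifold of the jet space $J^2(O,\R)$ consisting of the $P$-regular jets with
$Pa_V=0$. For an $N$-jet over $\Sigma$, let $\Theta_N$ be the sum of the squared
norms of all exterior products of $n-i$ brackets of the $Y_l$ of lengths at most
$N-1$. This is a smooth function of the $N$-jet, and it is polynomial in the
derivatives of order at least $3$. Call an infinite jet over $\Sigma$ \emph{bad}
if all the $\Theta_N$ vanish on it.

We claim that every $N$-jet over $\Sigma$ has an extension that is not bad.
Represent it by a function $V$ at $x$. By Lemma \ref{jet}, there is a generating
germ $R'$ tangent to $R_V$ to order $N$. Take coordinates $(x',x'')$ with
$R'=\{x''=0\}$, and put $V'=V-\lambda(x')\cdot x''$. Since $GE$ is complementary
to $TR'$, there is a unique smooth $\lambda$ for which $Pa_{V'}=0$ on $R'$. It
vanishes to order $N$ at $x$, because the restriction of $Pa_V$ to $R'$ does.
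Thus $V'$ has the given $N$-jet and $R_{V'}=R'$ near $x$. This proves the claim.

Next we show that for each $c\ge0$ there are countably many submanifolds of
finite jet spaces, lying over $\Sigma$ and of codimension at least $c$, such that
every bad jet has a truncation in one of them. For $c=0$ take $\Sigma$. Let
$\Sigma'\subseteq J^N$ be one of the submanifolds for $c$. For $N'>N$, consider
the open subset of $\Sigma'$ over which $\Theta_{N'}$ is a nonzero polynomial on
the fiber of $J^{N'}\to J^N$. By the claim, these subsets cover $\Sigma'$. Over
such a subset, each zero of $\Theta_{N'}$ lies on one of the countably many
hypersurfaces
\[
\{\partial^\alpha\Theta_{N'}=0,\ \ \partial_t\partial^\alpha\Theta_{N'}\ne0\},
\]
where the derivatives are taken in local fiber coordinates. These hypersurfaces
have codimension at least $c+1$ in $J^{N'}$, which completes the induction.

Take $c=n+1$. By Thom's jet transversality theorem \cite[Chapter II]{GG73}, the
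jets of a residual set of functions avoid all the resulting submanifolds.
\end{proof}

\section{Raising the Index of a Lyapunov Function}\label{sec5}

\begin{definition}
The \emph{index} $\ind_V(x)$ of a smooth function $V$ is the number of negative
eigenvalues of $H_V(x)$ if $a_V(x)=0$. It is $+\infty$ if $a_V(x)\ne0$.
\end{definition}

Critical points are always meant in the usual sense, $dV=0$. When $\rank G<n$,
the set $\{a_V=0\}$ is in general much larger than the critical set.

\begin{theorem}\label{index}
Let $r\ge1$, and let $\Omega\subseteq\X$ be an open set on which the $g_l$ are
bracket generating and $\rank G\ge r+1$. Let $V_0\in C^\infty(\Omega)$ satisfy
$\ind_{V_0}\ge r$ at each of its critical points. For every continuous
$\ve:\Omega\to(0,\infty)$ there is $V\in C^\infty(\Omega)$ such that
\[
|V-V_0|+|dV-dV_0|\le\ve\quad\text{and}\quad\ind_V\ge r\quad\text{on }\Omega.
\]
\end{theorem}

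Call $\tilde V$ an \emph{$\ve$-modification of $V$ in $O$} if $\tilde V-V$ is
smooth with compact support in $O$ and
\[
|\tilde V-V|+|d\tilde V-dV|\le\ve,\qquad H_{\tilde V}\le H_V+\ve I.
\]
The bound on $H_{\tilde V}$ is one sided. Let
$\lambda_1\le\ldots\le\lambda_m$ be the eigenvalues of $H_V$. For $i\ge1$, the
inequality $\ind_V\ge i$ says that $\max\{|a_V|,-\lambda_i\}>0$. Hence, on a
compact set, it is preserved by all $\ve$-modifications with $\ve$ small enough.
The main step toward Theorem \ref{index} is the following.

\begin{lemma}\label{key}
Let $i\ge0$. Suppose that on an open set $O$ the $g_l$ are bracket generating,
$\rank G\ge i+2$, and $dV\ne0$. If $\ind_V\ge i$ on a compact set $K\subseteq O$,
then for every $\ve>0$ some $\ve$-modification of $V$ in $O$ has index at least
$i+1$ on $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: The ridge.}
The set $B=\{x\in K:a_V(x)=0,\ \lambda_{i+1}(x)\ge0\}$ is compact, and
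$\ind_V\ge i+1$ on $K\setminus B$. On $B$, the matrix $H_V$ has exactly $i$
negative eigenvalues. So near $B$ the spectral projection $P$ for the $i$ lowest
eigenvalues is smooth, and $H_V$ is negative definite on its range $E$. (For
$i=0$, take $P=0$.) At points of $B$ we have
\begin{equation}\label{reg}
e\cdot d(Pa_V)\,Ge=e^{\top}H_Ve<0\qquad(0\ne e\in E),
\end{equation}
so $V$ is $P$-regular on an open neighborhood $O_1\subseteq O$ of $B$. Let
$K_1\subseteq O_1$ be a compact neighborhood of $B$. The index is at least $i+1$
on the compact set $K\setminus\operatorname{int}K_1$. This persists under small
modifications, so we need only treat $K_1$.

Keep $P$ fixed. By Lemma \ref{generic} and a cutoff, we can make a $C^2$ small
change of $V$, compactly supported in $O_1$, after which $R=R_V\cap O_1$ is
generating at each point of the compact set $R_1=R\cap K_1$. We retain
$P$-regularity, the negativity of $H_V$ on $E$, and the condition $dV\ne0$. Put
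$\ell=V|_R$. Along $R$, the covector $dV$ vanishes on the complement $GE$ of $TR$.
Hence $d\ell\ne0$.

\emph{Step 2: Optimization along the ridge.}
Multiply the fields \eqref{Y} on $R$ by a compactly supported cutoff that equals
$1$ near $R_1$. Let $0<\tau<T\le1$ and $0<c\le1$. For a word $\omega$ of length
$|\omega|\le T/\tau$ in the letters $\pm Y_1,\ldots,\pm Y_m$, let
$\phi_\omega:R\to R$ follow each letter in turn for time $\tau$. The empty word is
included. Define the finite family
\[
f_\omega=\ell\circ\phi_\omega+c\tau|\omega|.
\]
As $T\to0$, we have $f_\omega-\ell\to0$ in $C^2$, uniformly in $\omega$, $\tau$,
and $c$. We claim that for every $T$ one can choose $c$ and $\tau$ so that
\begin{equation}\label{active}
x\in R_1\ \text{ and }\ f_\omega(x)=\min_{\omega'}f_{\omega'}(x)
\quad\Longrightarrow\quad\max_l|Y_lf_\omega(x)|\ge c/2.
\end{equation}

By Chow's theorem, the points reached from $x\in R_1$ along the $\pm Y_l$ in time
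less than $T$ fill a neighborhood of $x$ in $R$. Since $d\ell(x)\ne0$, one of them
has a lower value of $\ell$. By compactness, there are $\sigma>0$ and finitely
many concatenations of flows, each of duration less than $T$, such that from each
point of $R_1$ one of them lowers $\ell$ by at least $2\sigma$. For small $\tau$,
it still lowers $\ell$ by $\sigma$ after its durations are rounded down to
multiples of $\tau$. Put $c=\min\{1,\sigma/(2T)\}$. Then the empty word is never
minimizing on $R_1$.

A minimizing word at $x\in R_1$ thus has the form $\omega=Z\omega'$, with first
letter $Z$. Put $\varphi(t)=f_{\omega'}(e^{tZ}x)$. Then
\[
\varphi(\tau)+c\tau=f_\omega(x)\le f_{\omega'}(x)=\varphi(0),\qquad
Zf_\omega(x)=\varphi'(\tau).
\]
We have $|\varphi''|\le C$ with $C$ independent of $\tau$ and $\omega$. Therefore
$Zf_\omega(x)\le-c+C\tau$, which gives \eqref{active} for small $\tau$.

\emph{Step 3: Extension off the ridge.}
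Let $\Pi$ be a tubular retraction onto $R$ whose fibers are tangent to $GE$ along
$R$. Let $\theta$ be a cutoff that is compactly supported in $O_1$ and in the
domain of $\Pi$, and equals $1$ near $R_1$. Both are chosen independently of $T$.
Let $L$ be the number of words. For $\beta>0$, put
\[
V_\omega=V+\theta\cdot\bigl((f_\omega-\ell)\circ\Pi\bigr),\qquad
\tilde V=-\frac1\beta\log\Bigl(\frac1L\sum_\omega e^{-\beta V_\omega}\Bigr).
\]
Write $a_\omega=a_{V_\omega}$ and
$p_\omega=e^{-\beta V_\omega}/\sum_{\omega'}e^{-\beta V_{\omega'}}$. The function
$\tilde V$ lies between the least and the greatest $V_\omega$, and
\begin{equation}\label{soft}
d\tilde V=\sum_\omega p_\omega\,dV_\omega,\qquad
H_{\tilde V}=\sum_\omega p_\omega H_{V_\omega}-\beta\Lambda,\qquad
\Lambda=\sum_\omega p_\omega(a_\omega-a_{\tilde V})(a_\omega-a_{\tilde V})^{\top}.
\end{equation}
Since $\Lambda\ge0$, taking $T$ small makes $\tilde V$ an arbitrarily small
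modification of $V$, uniformly in $\beta$.

Near $R_1$, regularity gives $|Pa_V(x)|\ge c_0\dist(x,R)$ with $c_0>0$. Since
$d\Pi$ vanishes on $GE$ along $R$, we also have there
\[
|P(a_\omega-a_V)(x)|\le C\,\|f_\omega-\ell\|_{C^1}\dist(x,R).
\]
On the rest of $K_1$, the function $|Pa_V|$ is bounded away from zero. Hence, for
small $T$ and every $\beta$, all zeros of $a_{\tilde V}$ in $K_1$ lie in $R_1$. Fix
such a $T$, small enough also that $e^{\top}H_{V_\omega}e\le-\mu|e|^2$ for $e\in E$
over $K_1$, with one $\mu>0$ for all words. Then fix $c$ and $\tau$ as in Step 2.

\emph{Step 4: The new direction.}
On $R_1$ we have $V_\omega=f_\omega$ and $Pa_\omega=0$. By \eqref{Y}, it follows
that $a_\omega=(Y_1f_\omega,\ldots,Y_mf_\omega)$ there. By \eqref{active} and
compactness, there is $\gamma>0$ such that $|a_\omega(x)|\ge c/4$ whenever
$x\in R_1$ and $f_\omega(x)$ is within $\gamma$ of the minimum. For large $\beta$,
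these words carry at least half of the weight $p_\omega(x)$, uniformly on $R_1$.

Let $x\in K_1$ satisfy $a_{\tilde V}(x)=0$, so that $x\in R_1$. Then $\Lambda(x)$
annihilates $E(x)$ and has trace at least $c^2/32$. So it has a unit eigenvector
$e_0\perp E(x)$ with eigenvalue at least $c^2/(32m)$. For $e\in E(x)$ and
$t\in\R$, \eqref{soft} gives
\[
(e+te_0)^{\top}H_{\tilde V}(x)(e+te_0)\ \le\
-\mu|e|^2+2C|e||t|+\Bigl(C-\frac{\beta c^2}{32m}\Bigr)t^2,
\]
where $C$ does not depend on $\beta$ or $x$. For large $\beta$, the right side is
negative definite. Thus $\ind_{\tilde V}(x)\ge i+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{index}]
The open sets $\{\ind_{V_0}\ge r\}$ and $\{dV_0\ne0\}$ cover $\Omega$. So we can
cover $\Omega$ by compact sets $K_j\subseteq O_j$, where the $O_j$ form a locally
finite family of precompact open subsets of $\Omega$, each with closure in one of
these two sets. Treat in turn those $j$ for which the closure of $O_j$ lies in
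$\{dV_0\ne0\}$. For each, apply Lemma \ref{key} to $K_j\subseteq O_j$ with
$i=0,\ldots,r-1$. Make each modification so small that it creates no critical
point and preserves the inequality $\ind\ge r$ on those $K_l$ where it already
holds. Only finitely many $K_l$ meet $O_j$, so this is possible. Require also that
the total $C^1$ size of the changes in $O_j$ be at most $2^{-j}\inf_{O_j}\ve$. The
resulting sequence of functions is locally eventually constant, and its limit is
the desired $V$.
\end{proof}

\section{Feedback Construction}\label{sec6}

By a \emph{size function} for $\A$ we mean a proper continuous function
$V:\X\to[0,\infty)$ that vanishes exactly on $\A$ and is smooth on
$\Omega=\X\setminus\A$. We say that $S\subseteq\Omega$ has \emph{codimension at
least $r$} if it is a union, locally finite in $\Omega$, of compact subsets of
smooth submanifolds of codimension at least $r$. In this section we prove the
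following result, in which $\X$ need not be compact and the $g_l$ need not be
independent.

\begin{theorem}\label{upper}
Let $r\ge1$. Suppose that the $g_l$ are bracket generating and $\rank G\ge r+1$ on
$\X\setminus\A$. Suppose also that $\A$ has a size function whose critical points
outside $\A$ are nondegenerate and have Morse index at least $r$. Then
\eqref{sys} has a noise tolerant stabilizer to $\A$ that is continuous at each
point of $\A$ and smooth outside $\A\cup S$, where $S$ has codimension at least
$r$.
\end{theorem}

We first show how to pass from a function of large index to a feedback.

\begin{proposition}\label{feed}
If $r\ge1$ and $\A$ has a size function $V$ with $\ind_V\ge r$ on $\Omega$, then
the conclusion of Theorem \ref{upper} holds.
\end{proposition}

\begin{proof}
Write $a,M,H$ for $a_V,M_V,H_V$.

\emph{Step 1: A nonsmooth Lyapunov function.}
At a zero of $a$, choose $\mu>0$ so that $-\mu$ is not an eigenvalue of $H$ and at
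least $r$ eigenvalues lie below $-\mu$. Nearby, the spectral projection $P$ for
the eigenvalues below $-\mu$ is smooth, and $V$ is $P$-regular by \eqref{reg}. We
can therefore cover $\{a=0\}$ by a locally finite family of precompact open sets
$U_j\subseteq\Omega$, carrying such thresholds $\mu_j$ and projections $P_j$, so
that $R_j=\{x\in U_j:P_ja=0\}$ is a submanifold of codimension at least $r$. Choose
smooth functions $\chi_j\ge0$, compactly supported in $U_j$, whose sum is positive
on $\{a=0\}$. Put
\[
W=V-\sum_j\chi_j|P_ja|,\qquad S=\bigcup_j\,(R_j\cap\supp\chi_j),
\]
with $W=0$ on $\A$. Let $\mu(x)$ be the minimum of $1$ and of those $\mu_j$ with
$x\in\supp\chi_j$. Let
\[
\vartheta=\sum_j\Bigl(|a_{\chi_j}|+\chi_j\sum_l\|g_lP_j\|\Bigr).
\]
After multiplying each $\chi_j$ by a small positive constant, we have
\begin{equation}\label{small}
V/2\le W\le V,\qquad\vartheta\le1/2,\qquad4\vartheta\|M\|\le\mu.
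\end{equation}
Thus $W$ is continuous and proper on $\X$, locally Lipschitz on $\Omega$, and
smooth on $\Omega\setminus S$.

\emph{Step 2: A descent direction.}
Fix $\eta\in\Omega$, and let $j$ range over the finitely many indices with
$\eta\in\supp\chi_j$. If $\eta\notin S$, put $w_j=P_ja/|P_ja|$ at $\eta$. If
$\eta\in S$, let the $w_j$ be limits of these unit vectors along one sequence that
tends to $\eta$ and avoids these $R_j$. At each point the ranges of the $P_j$ are
nested, because they are spectral subspaces of one matrix for different
thresholds. Hence in both cases
\[
w_j\in\im P_j(\eta),\qquad w_j\cdot a(\eta)=|P_ja(\eta)|,\qquad w_j\cdot w_l\ge0.
\]
The smooth function
\[
\psi_\eta(x)=V(x)-\sum_j\chi_j(x)\,w_j\cdot P_j(x)a(x)
\]
satisfies $\psi_\eta\ge W$ and $\psi_\eta(\eta)=W(\eta)$. Its derivatives are
locally bounded, uniformly in $\eta$. Put $b(\eta)=a_{\psi_\eta}(\eta)$. Off $S$ we
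have $b=a_W$, so $b$ is smooth there.

We claim that $|b|$ is bounded away from zero on compact subsets of $\Omega$. At
$\eta$, put $w=\sum_j\chi_jw_j$. Differentiation gives
\begin{equation}\label{b}
|b-a+Mw|\le\vartheta|a|.
\end{equation}
The vector $w$ lies in the largest of the nested ranges. Therefore
\[
w\cdot Mw=w\cdot Hw\le-\mu|w|^2,\qquad w\cdot a\ge0,\qquad|w|\ge\max_j\chi_j.
\]
Taking the inner product with $w$ in \eqref{b} gives
$\mu|w|\le|b|+\vartheta|a|$. Also, \eqref{small} and \eqref{b} give
$|a|\le2|b|+2\|M\||w|$. Combining these with \eqref{small}, we obtain
\[
|w|\le4|b|/\mu,\qquad|a|\le(2+8\|M\|/\mu)\,|b|.
\]
The function $|a|+\max_j\chi_j$ is continuous and positive on $\Omega$, and $\mu$ is
locally bounded away from zero. The claim follows. Define
\begin{equation}\label{k}
k=-W\,\frac{b}{|b|}\ \text{ on }\Omega,\qquad k=0\ \text{ on }\A.
\end{equation}
This feedback is locally bounded, continuous at each point of $\A$, and smooth on
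$\Omega\setminus S$.

\emph{Step 3: Sampling and noise.}
What remains is the usual estimate for semiconcave Lyapunov functions
\cite{CLRS00,MRS04}. For later use we include a measurable actuator error
$\mathbf u$, so that the input on $[t_i,t_{i+1}]$ is $k(\eta_i)+\mathbf u(t)$. We
show that for $0<\alpha<\beta$ there are $\delta,\kappa,T>0$ such that, if
$\overline{\mathbf d}(\pi)<\delta$ and the noise level is
$\kappa\,\underline{\mathbf d}(\pi)$, then
\begin{equation}\label{iss}
W(x(0))\le\beta,\ \ \|\mathbf u\|_\infty\le\alpha/8\quad\Longrightarrow\quad
W(x(t))\le2\beta\ \ (t\ge0),\quad W(x(t))\le\alpha\ \ (t\ge T).
\end{equation}

Write $x_i=x(t_i)$ and $\tau_i=t_{i+1}-t_i$, and take $\kappa\le1$. For small
$\delta$, if $W(x_i)\le\beta$, then the solution exists on $[t_i,t_{i+1}]$, and the
values of $W$ along it and at $\eta_i$ are within $\alpha/4$ of $W(x_i)$. Suppose
also that $W(x_i)\ge\alpha/2$. Then this arc and $\eta_i$ lie in the compact set
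$\{\alpha/4\le W\le2\beta\}\subseteq\Omega$. There are constants $c,C>0$, depending
on $\alpha$ and $\beta$ but not on $\delta$ or $\kappa$, such that for small
$\delta$
\[
\frac{d}{dt}\psi_{\eta_i}(x(t))\le
-|b(\eta_i)|\bigl(W(\eta_i)-\alpha/8\bigr)+C\delta\le-2c.
\]
Moreover, $\psi_{\eta_i}(x_i)\le W(x_i)+C\dist(x_i,\eta_i)\le W(x_i)+C\kappa\tau_i$.
With $\kappa\le c/C$, we conclude that
\[
W(x_{i+1})\le\psi_{\eta_i}(x_{i+1})\le W(x_i)-c\tau_i.
\]
If instead $W(x_i)<\alpha/2$, then $W(x_{i+1})\le3\alpha/4$. It follows that
$W(x_i)\le\beta$ for all $i$, and that $W(x_i)\le3\alpha/4$ once $t_i\ge\beta/c$.
This proves \eqref{iss} with $T=\beta/c+\delta$.

To verify Definition \ref{stab}, take $\mathbf u=0$,
$\beta=2\sup_{\mathcal R_2}W$, and $\mathcal M(\mathcal R_2)=\{W\le2\beta\}$, and
choose $\alpha<\beta$ with $\{W\le\alpha\}\subseteq\mathcal R_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
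Let $V_0$ be the given size function. At a critical point $x\in\Omega$ we have
$H_{V_0}=G^{\top}(\operatorname{Hess}V_0)\,G$. Compose $V_0$ with a diffeomorphism
that is supported near $x$, fixes $x$, and carries an $r$-dimensional subspace of
$\im G(x)$ to a subspace on which the Hessian is negative definite. The critical
points are isolated, so we can do this at all of them with disjoint, locally
finite, arbitrarily small supports. We obtain a size function, still denoted by
$V_0$, with $\ind_{V_0}\ge r$ at its critical points in $\Omega$. Theorem
\ref{index} with $\ve=V_0/2$ gives a size function of index at least $r$ on
$\Omega$. Now apply Proposition \ref{feed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Theorem \ref{lower}. For part (b), put
$r=\min\{\nu,m-1\}$. By Theorem \ref{upper}, it suffices to find a proper Morse
function, bounded below, with one local minimum and no critical points of index
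$1,\ldots,r-1$. A diffeomorphism then moves the minimum to $p$, and we subtract the
minimum value.

On $\R^n$, take $|x-p|^2$. Let $\X$ be closed. If $r=1$, we need only a Morse
function with a single local minimum, which every closed connected manifold has
\cite{M65}. If $r\ge2$, then $\X$ is simply connected and $n>m\ge3$. A closed simply
connected $4$-manifold has Euler characteristic at least $2$, so it carries no
nowhere vanishing field $g_1$. Hence $n\ge5$. By the theorems of Smale \cite{Sm62}
for $n\ge6$ and Barden \cite{Bar65} for $n=5$, the manifold $\X$ has a Morse function
with exactly $b_j+q_j+q_{j-1}$ critical points of index $j$ for each $j$. Here $b_j$
is the rank of $H_j(\X;\mathbf Z)$, and $q_j$ is the least number of generators of
its torsion subgroup. Since $r\le\nu$, the Hurewicz theorem shows that this count is
$1$ for $j=0$ and $0$ for $1\le j\le r-1$.
\end{proof}

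\section{Illustration}\label{sec7}

Consider first a controllable left invariant system \eqref{sys} with $m<n$
independent inputs on a compact Lie group. On $SO(3)$ we have $\nu=1$, so every
noise tolerant stabilizer is discontinuous on a set of positive area. On $SU(N)$
with $N\ge3$ we have $\pi_1=\pi_2=0$ and $\pi_3=\mathbf Z$. Theorem \ref{main} then
gives $d_*=n-3$ for every such system with $m\ge4$.

Next we exhibit systems with $\nu=\infty$ for which the lower bound in
\eqref{formula} is attained. Let
\[
\dot y=u,\qquad\dot z_j=u\cdot J_jy,\qquad(y,z)\in\R^m\times\R^{n-m},
\]
where the $J_j$ are skew symmetric and $J_z=\sum_jz_jJ_j$ is invertible for all
$z\ne0$. This class contains Brockett's integrator and the Heisenberg systems. Put
$\rho=(|y|^4+|z|^2)^{1/2}$. Then $V=2\rho-|y|^2$ is a size function for the origin,
and
\[
a_V=\Bigl(\frac{4|y|^2}{\rho}-2\Bigr)y+\frac2\rho J_zy.
\]
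The two terms are orthogonal. If $y\ne0$, the second vanishes only for $z=0$, and
then the first equals $2y$. So $a_V$ vanishes only where $y=0$, and there
$H_V=-2I$. Proposition \ref{feed} with $r=m$ and Theorem \ref{lower}(b) give
$d_*=n-m$.

Finally, the hypothesis $\rank G\ge r+1$ in Theorem \ref{index} cannot be weakened
to $\rank G\ge r$. Let $m\ge3$ be odd, and consider the bracket generating system
\[
\dot y=u,\qquad\dot z=y_1u_2-y_2u_1,\qquad(y,z)\in\R^m\times\R.
\]
The function $V_0=z+|y|^2$ has no critical points, and $y\cdot a_{V_0}=2|y|^2$. Let
$V$ be smooth and $C^1$ close to $V_0$ on $\{|y|\le1,\ |z|\le2\}$. Its zero set there
is a graph $z=\zeta(y)$, and the map $y\mapsto a_V(y,\zeta(y))$ has degree $1$ on the
unit ball. At a zero of this map the $g_l$ are tangent to the graph, so the
Jacobian matrix is $M_V^{\top}$. If $H_V$ were negative definite at every zero, each
Jacobian determinant would have sign $(-1)^m=-1$. This contradicts the degree.
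Hence $\ind_V\le m-1$ somewhere.

\section{Further Extensions}\label{sec8}

\begin{remark}
The estimate \eqref{iss} shows that the feedback \eqref{k} is also input-to-state
stabilizing with respect to actuator errors, for sampling solutions and under
small observation noise, as are the feedbacks of \cite{MKS,MRS04}. So reducing the
discontinuity set does not cost this robustness.
\end{remark}

\begin{remark}
Under the hypotheses of Theorem \ref{upper}, the same set $S$ serves for the
practical stabilization of $\dot x=h(x)+G(x)u$, for any locally Lipschitz drift
$h$. Fix $\alpha_0>0$. Choose a smooth function $\lambda\ge0$ that vanishes near
$\A$ and satisfies $\lambda(\eta)\ge|(h\psi_\eta)(\eta)|$ where
$W(\eta)\ge\alpha_0/4$. Replace the factor $W$ in \eqref{k} by $W+\lambda/|b|$. The
added term dominates the drift in the estimate for
$\frac{d}{dt}\psi_{\eta_i}(x(t))$, so \eqref{iss} holds for all
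$\alpha\ge\alpha_0$.
\end{remark}

\begin{remark}
Many manifolds carry no everywhere independent vector fields. Theorems
\ref{lower}(a) and \ref{upper} still apply to them. With the Morse functions used
in the proof of Theorem \ref{main}, they give the following. Let $\X$ be closed and
connected with $n\ge5$, let $r\ge1$, and let the $g_l$ be bracket generating with
$\rank G\ge r+1$ everywhere. Then a noise tolerant stabilizer to a point with
$D(k)$ of Hausdorff dimension at most $n-r$ exists if and only if $\pi_j(\X)=0$ for
$1\le j<r$.
\end{remark}

\begin{remark}
We have not determined $d_*$ exactly when $\nu\ge m$. In particular, for $m=2$ our
upper bound is the familiar $n-1$. The last example of Section \ref{sec7} shows
that $C^1$ small perturbations of a Lyapunov function cannot in general remove the
remaining dimension. It does not prove that every noise tolerant stabilizer of that
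system needs dimension $n-m+1$. Whether $d_*=n-m+1$ ever occurs with $\nu\ge m$
remains open.
\end{remark}

\end{document}
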